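\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\vz}{{\boldsymbol{z}}}
\newcommand{\vt}{\boldsymbol{\theta}}
\newcommand{\Lz}{\mathsf{L}_{\vz}}
\newcommand{\Rz}{\mathsf{R}_{\vz}}
\newcommand{\Kz}{K_{\vz}}
\newcommand{\cK}{\mathcal{K}_{\vz}}
\newcommand{\cL}{\mathcal{L}_{\vz}}
\newcommand{\Gb}[1]{P_{\vz,#1}}
\newcommand{\Sn}{\mathsf{S}_{\lambda}}
\newcommand{\PZ}{P_{\boldsymbol{Z}}}
\newcommand{\PT}{P_{\boldsymbol{\Theta}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}
\title{Empirical Risk Minimization with Relative Entropy Regularization: An Elementary Proof of Optimality and Corrected Sensitivity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
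The optimality theorem of Perlaza, Bisson, Esnaola, Jean-Marie, and Rini for empirical risk minimization with relative entropy regularization (ERM-RER) is given an elementary proof. For a $\sigma$-finite reference measure, a regularization factor that achieves $(\delta,\epsilon)$-optimality is written in closed form and verified from the inequality $e^x>\max\{x,0\}$. The proof involves no limit, no derivative, and no auxiliary risk level, and it does not need the reference measure to be consistent. The sensitivity bounds that accompany the theorem are also examined. They are shown to fail without an additional hypothesis, and are proved, with their original constants, under explicit conditions.
\end{abstract}

\section{Introduction}

Regularizing the problem of empirical risk minimization (ERM) by a relative entropy leads to a Gibbs measure on the set of models. This problem, known as ERM-RER, was studied in \cite{ISIT} for reference measures that are only $\sigma$-finite. The main optimality result, \cite[Theorem~1]{ISIT}, asserts that for a suitable regularization factor, the Gibbs measure selects a model of nearly minimal empirical risk with probability nearly one. Its proof is deferred to the report \cite{Report}. In the journal version \cite{Journal}, the guarantee appears in Section~X, after a study of the derivatives of the log-partition function and of the limit of vanishing regularization. An analogue for the reversed relative entropy is given in \cite{Daunas}.

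Shorter routes to such a guarantee are classical when the reference measure is finite. Laplace's method lets the regularization factor tend to zero in a ratio of exponential integrals; see \cite{Hwang}. The analysis of the exponential mechanism \cite{MT} compares two sublevel sets of the risk; see also \cite{Ramsay} for related bounds in statistical learning. These two arguments are the closest to the one below, and the device of centering the exponent at the target risk level is borrowed from Laplace's method.

This paper makes two contributions. The first is a proof of \cite[Theorem~1]{ISIT} that names the regularization factor and checks it in one chain of inequalities. The second concerns the sensitivity bounds in \cite[Theorems~2 and~4]{ISIT}. These cannot be proved as printed, since both admit counterexamples, and corrected versions are proved instead. The argument for the corrected bounds is the classical one behind the transportation lemma, see \cite[Lemma~4.18]{BLM} and \cite[Lemma~A.1]{XR}, and no simplification of that argument is claimed. What is added is a range of validity for the constants of \cite{ISIT}, together with the counterexamples. No result of \cite{ISIT,Report,Journal} is used in any proof.

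Section~\ref{SecProblem} fixes the notation. Section~\ref{SecOpt} proves the optimality theorem and compares the proof with earlier ones. Section~\ref{SecSens} treats the sensitivity, and Section~\ref{SecFinal} comments on the scope of the results.

\section{Problem Formulation}\label{SecProblem}

\subsection{Empirical Risk Minimization}

Let $\mathcal{M}\subseteq\mathbb{R}^d$, $\mathcal{X}$, and $\mathcal{Y}$ be the sets of models, patterns, and labels. A model $\vt$ gives the label $f(\vt,x)$ to the pattern $x$, and errors are measured by a loss $\ell:\mathcal{Y}\times\mathcal{Y}\to[0,+\infty)$ with $\ell(y,y)=0$. The empirical risk on a dataset $\vz=((x_1,y_1),\ldots,(x_n,y_n))$ is
\begin{equation}
\Lz(\vt)=\frac1n\sum_{i=1}^n\ell\left(f(\vt,x_i),y_i\right).
\end{equation}
In \cite{ISIT}, the labels are generated by a ground truth model $\vt^\star$. The theorems below do not need this assumption, and the counterexamples satisfy it.

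\subsection{Notation and Assumptions}

The set $\mathcal{M}$ carries its Borel $\sigma$-field, and $\ell(f(\vt,x),y)$ is jointly measurable in $(\vt,x,y)$. Logarithms are natural, $x^+=\max\{x,0\}$, and $0\cdot\infty=0$. For probability measures $P\ll P'$ on $\mathcal{M}$, the expected empirical risk and the relative entropy are
\begin{equation}
\Rz(P)=\int\Lz\dd P,\qquad D(P\|P')=\int\log\frac{\mathrm{d}P}{\mathrm{d}P'}\dd P.
\end{equation}
The second formula is also used when $P'$ is $\sigma$-finite.

\subsection{Generalized Relative Entropy Regularization}

Fix a nonzero $\sigma$-finite reference measure $Q$ on $\mathcal{M}$, and let
\begin{align}
\Kz(t)&=\log\int e^{t\Lz}\dd Q,\\
\cK&=\left\{s>0:\Kz(-1/s)<+\infty\right\}.
\end{align}
Since $\Lz\geqslant0$, the set $\cK$ contains $(0,\gamma]$ whenever it contains~$\gamma$. If $Q$ is finite, then $\cK=(0,+\infty)$.

\begin{definition}[Gibbs Measure]
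For $\lambda\in\cK$, the probability measure $\Gb{\lambda}$ is defined by
\begin{equation}\label{EqGibbs}
\frac{\mathrm{d}\Gb{\lambda}}{\mathrm{d}Q}=\exp\left(-\Kz(-1/\lambda)-\Lz/\lambda\right).
\end{equation}
\end{definition}

This measure, written $P^{(Q,\lambda)}_{\boldsymbol{\Theta}|\boldsymbol{Z}=\vz}$ in \cite{ISIT}, solves the ERM-RER problem of minimizing $\Rz(P)+\lambda D(P\|Q)$. Only the formula~\eqref{EqGibbs} is used in what follows.

Throughout, $\cK$ is assumed to be nonempty. This assumption is implicit in \cite[Theorem~1]{ISIT}, since otherwise there is no measure of the form~\eqref{EqGibbs} to speak of.

\section{$(\delta,\epsilon)$-Optimality}\label{SecOpt}

Consider the sets $\cL(\delta)=\{\vt\in\mathcal{M}:\Lz(\vt)\leqslant\delta\}$ and the level
\begin{equation}
\delta^\star=\inf\left\{\delta\geqslant0:Q(\cL(\delta))>0\right\}.
\end{equation}
The following terminology is that of \cite{ISIT}.

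\begin{definition}
The measure $\Gb{\lambda}$ is $(\delta,\epsilon)$-optimal if $\Gb{\lambda}(\cL(\delta))>1-\epsilon$. The measure $Q$ is coherent if $\delta^\star=0$, and consistent if $Q(\Lz=\delta^\star)>0$.
\end{definition}

The statement of \cite[Theorem~1]{ISIT} is that, if $Q$ is consistent, then for all $\delta>\delta^\star$ and $\epsilon\in(0,1)$, some $\lambda\in\cK$ makes $\Gb{\lambda}$ a $(\delta,\epsilon)$-optimal measure. The next theorem exhibits such a~$\lambda$, whether or not $Q$ is consistent.

\begin{theorem}\label{ThmOpt}
Given $\delta>\delta^\star$, $\epsilon\in(0,1)$, and any $\gamma\in\cK$, let
\begin{equation}
m=\int(\delta-\Lz)^+\dd Q,\qquad W(s)=\int e^{(\delta-\Lz)/s}\dd Q.
\end{equation}
Then, $\lambda=\epsilon m/W(\gamma)$ belongs to $\cK$, and the measure $\Gb{\lambda}$ in~\eqref{EqGibbs} is $(\delta,\epsilon)$-optimal.
\end{theorem}

\begin{IEEEproof}
Since $\delta>\delta^\star$, it holds that $Q(\Lz<\delta)>0$, so $m>0$. For all $s\in\cK$, integrating $x^+<e^x$ at $x=(\delta-\Lz)/s$ gives
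\begin{equation}\label{EqKey}
m/s<W(s)<+\infty.
\end{equation}
With $s=\gamma$, this shows that $0<\lambda<\gamma$, and thus $\lambda\in\cK$. Hence,
\begin{align}
\Gb{\lambda}(\Lz>\delta)
&=\frac{1}{W(\lambda)}\int_{\{\Lz>\delta\}}e^{(\delta-\Lz)/\lambda}\dd Q\label{EqTail}\\
&\leqslant\frac{W(\gamma)}{W(\lambda)}<\frac{\lambda W(\gamma)}{m}=\epsilon,
\end{align}
where the first inequality holds because the exponent is negative and $\lambda<\gamma$, and the second is~\eqref{EqKey} with $s=\lambda$.
\end{IEEEproof}

The case $\delta^\star=0$ contains \cite[Corollary~1]{ISIT}.

The economy of the proof comes from~\eqref{EqKey}, which shows both that $\lambda$ is admissible and that it works. In contrast with the development in \cite{Journal}, nothing is needed about the moments of the empirical risk or the limit of $\Gb{\lambda}$. In contrast with Laplace's method, no convergence theorem is invoked.

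The two-level argument of \cite{MT} is also short, but it has more parts. It selects a second level $\delta'\in(\delta^\star,\delta)$, restricts the normalizing integral to $\cL(\delta')$, bounds the tail using the total mass of $Q$, and solves the resulting inequality for $\lambda$. If $Q$ is infinite, a reduction to a finite reference measure must come first. The proof above has one level, keeps the normalizing integral whole, and treats finite and infinite measures alike. The price is a factor $\lambda$ of order $\epsilon$, whereas two levels allow the order $1/\log(1/\epsilon)$. The size of $\lambda$ plays no role in \cite[Theorem~1]{ISIT}.

Although it is not needed for that theorem, the identity~\eqref{EqTail} also settles the remaining values of $\delta$.

\begin{corollary}
Given $\delta\geqslant0$, a $(\delta,\epsilon)$-optimal measure $\Gb{\lambda}$ exists for every $\epsilon\in(0,1)$ if and only if either $\delta>\delta^\star$, or $\delta=\delta^\star$ and $Q$ is consistent.
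\end{corollary}

\begin{IEEEproof}
The set $\{\Lz<\delta^\star\}$ is a countable union of $Q$-null sets, so the condition is equivalent to $Q(\cL(\delta))>0$. This is necessary because $\Gb{\lambda}\ll Q$. It is sufficient because $W(\lambda)\geqslant Q(\cL(\delta))$, while the integral in~\eqref{EqTail} tends to zero as $\lambda\to0$. Indeed, for $\lambda\leqslant\gamma\in\cK$, its integrand is dominated by $e^{(\delta-\Lz)/\gamma}$, and it tends to zero pointwise.
\end{IEEEproof}

\section{Sensitivity}\label{SecSens}

\begin{definition}[Sensitivity \cite{ISIT}]
For $\lambda\in\cK$ and a probability measure $P\ll Q$, the sensitivity is
\begin{equation}
\Sn(\vz,P)=\Rz(P)-\Rz(\Gb{\lambda}).
\end{equation}
\end{definition}

One textbook fact is used in this section \cite[Chapter~2]{Brown}. In the interior of the interval on which it is finite, $\Kz$ is smooth, and $\Kz'(t)$ and $\Kz''(t)$ are the mean and variance of $\Lz$ under the measure with $Q$-density $e^{t\Lz-\Kz(t)}$. As in \cite{ISIT}, the constant
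\begin{equation}\label{EqB}
B_{\vz}^2=\sup_{\gamma\in\cK}\Kz''(-1/\gamma)
\end{equation}
is taken to be finite. If $\cK$ has a largest element $\gamma$, derivatives at $-1/\gamma$ are taken from the left. By monotone convergence, $\Kz$ and its first two derivatives are left-continuous there and keep the same meaning.

\subsection{Dataset-Dependent Bounds}

In \cite[Theorem~2]{ISIT}, the inequality
\begin{equation}\label{EqClaimA}
|\Sn(\vz,P)|\leqslant\sqrt{2B_{\vz}^2\,D(P\|\Gb{\lambda})}
\end{equation}
is stated for all probability measures $P\ll Q$. However, \eqref{EqB} controls $\Kz''$ only to the left of $-1/\lambda+a_{\vz}$, where
\begin{equation}\label{EqA}
a_{\vz}=\frac1\lambda-\frac{1}{\sup\cK}\geqslant0.
\end{equation}
If $Q$ is finite, then $a_{\vz}=1/\lambda$. The following theorem accounts for this restriction.

\begin{theorem}\label{ThmSens}
For all $\lambda\in\cK$, all probability measures $P\ll Q$, and all real $h\leqslant a_{\vz}$,
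\begin{equation}\label{EqLinear}
h\,\Sn(\vz,P)\leqslant D(P\|\Gb{\lambda})+\tfrac12B_{\vz}^2h^2.
\end{equation}
In particular, \eqref{EqClaimA} holds whenever $\Sn(\vz,P)\leqslant a_{\vz}B_{\vz}^2$.
\end{theorem}

\begin{IEEEproof}
To prove~\eqref{EqLinear}, it may be assumed that $D=D(P\|\Gb{\lambda})$ is finite, that $h\neq0$, and, by continuity, that $h<a_{\vz}$. Let $t=-1/\lambda$, $\rho=\mathrm{d}P/\mathrm{d}\Gb{\lambda}$, and $u=h\Lz-\Kz(t+h)+\Kz(t)$. Both $\rho$ and $e^u$ integrate to one under $\Gb{\lambda}$. The inequality $1+x\leqslant e^x$ at $x=u-\log\rho$ gives $\rho u\leqslant\rho\log\rho-\rho+e^u$, which is also true where $\rho=0$. Integration under $\Gb{\lambda}$, followed by Taylor's theorem, yields
\begin{align}
h\Rz(P)&\leqslant D+\Kz(t+h)-\Kz(t)\\
&\leqslant D+h\Rz(\Gb{\lambda})+\tfrac12B_{\vz}^2h^2,
\end{align}
which is~\eqref{EqLinear}. If $B_{\vz}>0$, the last claim follows with $h=\Sn(\vz,P)/B_{\vz}^2$. If $B_{\vz}=0$, then $\Lz$ is $Q$-almost everywhere constant and the sensitivity is zero.
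\end{IEEEproof}

Thus, \eqref{EqClaimA} holds for every deviation that lowers the expected empirical risk. The next example shows that it fails in general, and that the threshold $a_{\vz}B_{\vz}^2$ cannot be multiplied by any constant larger than one.

\begin{example}
Let $\mathcal{M}=\{0,1,2,\ldots\}^2$, $k\geqslant1$, $f(\vt,x)=\theta_1/k+k\theta_2$, $\vt^\star=(0,0)$, and $\ell(y,y')=|y-y'|$, so that $\Lz(\vt)=\theta_1/k+k\theta_2$. Write $\Poi(\mu)$ for the Poisson law of mean $\mu$. Fix $r>0$ and $\lambda=1$, and let
\begin{align}
Q&=\Poi(k^2)\otimes\Poi(k^{-3}),\\
P&=\Poi(k^2)\otimes\Poi(r/k).
\end{align}
Then, $\Kz''(t)=e^{t/k}+e^{kt}/k$, so $B_{\vz}^2=1+1/k$. Moreover, $a_{\vz}=1$ and $\Gb{1}=\Poi(k^2e^{-1/k})\otimes\Poi(k^{-3}e^{-k})$. From $D(\Poi(\mu)\|\Poi(\nu))=\mu\log(\mu/\nu)-\mu+\nu$, it follows that
\begin{align}
\mathsf{S}_1(\vz,P)&=k(1-e^{-1/k})+r-k^{-2}e^{-k},\\
D(P\|\Gb{1})&=k^2\left(e^{-1/k}-1+1/k\right)\nonumber\\
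&\quad+\frac rk\left(k+\log(rk^2)-1\right)+k^{-3}e^{-k}.
\end{align}
As $k\to\infty$, these quantities tend to $1+r$ and $\frac12+r$. The left-hand side of~\eqref{EqClaimA} therefore tends to $1+r$, whereas the right-hand side tends to $\sqrt{1+2r}<1+r$. In the same limit, \eqref{EqLinear} with $h=a_{\vz}$ becomes an equality.
\end{example}

\subsection{Dataset-Independent Bounds}

Let $\PZ$ be the law of the dataset, assumed to be carried by its support, and suppose that $\lambda\in\cK$ for all $\vz$ in this support. Taking extrema over the support, let $B=\sup_{\vz}B_{\vz}$ and $a=\inf_{\vz}a_{\vz}$. The marginal law of the models is $\PT=\int\Gb{\lambda}\dd\PZ(\vz)$, and the lautum information \cite{PV} between models and datasets is
\begin{equation}
\Lambda=\int D(\PT\|\Gb{\lambda})\dd\PZ(\vz).
\end{equation}
The quantity to be bounded is
\begin{equation}
\bar{\mathsf{S}}=\int|\Sn(\vz,\PT)|\dd\PZ(\vz).
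\end{equation}

\begin{theorem}\label{ThmLautum}
If $B<+\infty$ and $a>0$, then
\begin{equation}\label{EqLautum}
\bar{\mathsf{S}}\leqslant
\begin{cases}
\sqrt{2B^2\Lambda}&\text{if }\Lambda\leqslant a^2B^2/2,\\
\Lambda/a+aB^2/2&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $0<h\leqslant a$, apply~\eqref{EqLinear} to $P=\PT$ with both $h$ and $-h$. Integrating the resulting bound on $|\Sn(\vz,\PT)|$ gives $\bar{\mathsf{S}}\leqslant\Lambda/h+B^2h/2$. The infimum over $h\in(0,a]$ is the right-hand side of~\eqref{EqLautum}.
\end{IEEEproof}

In \cite[Theorem~4]{ISIT}, the first bound in~\eqref{EqLautum} is stated for all values of $\Lambda$. In that generality, it fails by an arbitrarily large factor, even with three models.

\begin{example}
Let $n=1$, $\lambda=1$, $\mathcal{M}=\{0,1,2\}$, and $k\geqslant3$. Let $Q$ be the probability measure proportional to $(1,k^2,1)$, and let the pattern be uniform on $\{1,2\}$. Take $\theta^\star=0$, $\ell(y,y')=|y-y'|$, and $f(\theta,x)=c_x\mathbf{1}\{\theta=x\}$, with $c_1=2\log k$ and $c_2=k$. All labels are zero, so a dataset is identified with its pattern $x$, and $\mathsf{L}_x(\theta)=c_x\mathbf{1}\{\theta=x\}$.

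For $x=1$, the Gibbs measure is uniform, and $B_1^2\leqslant c_1^2/4=(\log k)^2$. For $x=2$, it is proportional to $(1,k^2,e^{-k})$. In this case, model $2$ has probability at most $k^{-2}$ for every regularization factor, so $B_2^2\leqslant1$. Hence, $B\leqslant\log k$.

A relative entropy is at most minus the logarithm of the smallest mass of its second argument, so $\Lambda\leqslant k+\log(k^2+2)\leqslant2k$. Since $\PT(\{2\})\geqslant1/6$, the dataset $x=2$ alone gives
\begin{equation}
\bar{\mathsf{S}}\geqslant\frac k2\left(\frac16-\frac1{k^2}\right),
\end{equation}
whereas $\sqrt{2B^2\Lambda}\leqslant2\sqrt{k}\log k$. The ratio of these two quantities is unbounded as $k\to\infty$.
\end{example}

By Jensen's inequality, the same example contradicts \cite[Corollary~2]{ISIT}, which is the average of~\eqref{EqClaimA} over the datasets.

\section{Final Remarks}\label{SecFinal}

The proof of Theorem~\ref{ThmOpt} uses only that $\Lz$ is measurable, finite, and nonnegative. It therefore applies unchanged to noisy labels and to arbitrary measurable sets of models.

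The restrictions in Theorems~\ref{ThmSens} and~\ref{ThmLautum} can be traded for a larger constant. If $\Kz$ is finite on $\mathbb{R}$ and $B_{\vz}^2$ is replaced by $\sup_{t\in\mathbb{R}}\Kz''(t)$, assumed finite, the same proofs apply with $a_{\vz}=+\infty$. They then give~\eqref{EqClaimA} for all $P\ll Q$, and the first bound in~\eqref{EqLautum} for all $\Lambda$. The counterexamples concern the statements in \cite{ISIT}; the later version \cite{Journal} asserts sub-Gaussianity of the empirical risk only under an additional condition. The constrained minimization problem of \cite[Theorem~3]{ISIT} is a separate question and has not been addressed here.

\end{document}
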